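# Sequential Importance Sampling of Graphs with Prescribed Degrees in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blitzstein and Diaconis gave a sequential algorithm for graphs with prescribed degrees that never gets stuck and supplies exact importance weights. We give an algorithm with the same properties that takes time $m(\log m)^{O(1)}$ on every graphical sequence with $m$ edges. Call a sequence tame if its maximum degree is at most $m/\log^3m$ and its maximum entropy edge odds are at most a constant times $d_id_k/m$. On tame sequences the output is asymptotically uniform, and a single weight estimates the number of graphs to within a factor $1+o(1)$ with high probability. This covers power laws of every exponent above 2, as well as dense irregular sequences with maximum entropy edge probabilities bounded away from 1. A variant, which falls back on a recent approximation scheme for perfect matchings, has vanishing relative variance and polynomial running time on all sequences, and nearly linear expected time on tame ones.

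## 1. Introduction

Graphs with given degrees are a standard null model for networks. To use this model one must generate such graphs and know how likely each output was. The algorithm of [Blitzstein and Diaconis 11] adds one edge at a time, never gets stuck, reaches every realization, and returns an exact importance weight. Its running time is $O(n^2m)$ for $n$ vertices and $m$ edges, later improved to $O(nm)$. Its weights can be extremely variable, and their analysis was left open. This paper addresses both issues.

Let $d_1\ge\dots\ge d_n\ge1$ be graphical with sum $2m$, and let $N(d)$ be the number of its realizations as labeled simple graphs.

**Definition 1.1.** The sequence $d$ is *$K$-tame* if $d_1\le m/\log^3m$ and there are positive numbers $x_i$, with sum $X$, such that for all $i$,
$$d_i=\sum_{k\ne i}\mu_{ik},\quad\text{where }\mu_{ik}=\frac{x_ix_k}{1+x_ix_k},\qquad\text{and}\qquad x_iX\le Kd_i .$$

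The $\mu_{ik}$ are the edge probabilities of the maximum entropy model with expected degrees $d$. Up to the value of the constant, the last condition says that $x_ix_k=O(d_id_k/m)$.

**Theorem 1.2.** *Algorithm 1 has the following properties.*

*(a) For every graphical $d$, it outputs a realization $G$ and a weight $W$ in worst-case time $m(\log m)^{O(1)}$, without restarting or removing an edge. Every realization has positive probability, and $E[Wf(G)]=\sum_Hf(H)$ for every function $f$ on realizations.*

*(b) If $d$ is $K$-tame, then*
$$E\left|\frac{W}{N(d)}-1\right|\le\frac{C_K}{(\log m)^{1/3}},$$
*and the same bound holds for the total variation distance between $G$ and a uniform realization.*

The algorithm needs neither $K$ nor the $x_i$. We count operations on $O(\log m)$-bit words, including drawing a uniform integer from a given range. Using the approximation scheme of [OpenAI 26b], we also control the second moment.

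**Theorem 1.3.** *For each $K$ there is a variant of Algorithm 1 that, on every graphical $d$, runs in polynomial time, has the remaining properties in Theorem 1.2(a), and satisfies $\operatorname{Var}(W/N(d))\le C_K(\log m)^{-2/3}$. On $K$-tame sequences its expected time is $O_K(m(\log m)^{O(1)})$.*

For example, let $d_i=\lceil(n/i)^{2/3}\rceil$, with the parity adjusted. This power law has exponent $5/2$ and maximum degree of order $m^{2/3}$, whereas earlier guarantees for sequential algorithms on irregular sequences stop at $m^{1/4}$. It is tame, so one nearly linear run gives both a nearly uniform graph and an accurate count.

We do not prove accuracy in nearly linear time for sequences that are not tame, such as those in which one vertex meets a constant fraction of the edges. We have not tried to make the logarithmic factors practical.

Section 2 gives examples of tame sequences, and Section 3 reviews earlier work. Section 4 states the algorithm, and Section 5 shows that it never gets stuck. Section 6 estimates edge probabilities, Section 7 treats the running time, and Section 8 analyzes the weights.

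## 2. Graphical and Tame Sequences

For a sequence $g$ of nonnegative integers, let $g_{(1)}\ge g_{(2)}\ge\cdots$ be its sorted entries and let $g_j^*=\#\{i:g_i\ge j\}$. We use the criterion of [Erdős and Gallai 60] in a standard equivalent form.

**Theorem 2.1.** *A sequence $g$ with even sum is graphical if and only if $\sum_{j\le k}(g^*_j-g_{(j)}-1)\ge0$ for every $k$ with $g_{(k)}\ge k$.*

Indeed, for such $k$ this is the $k$th Erdős–Gallai inequality. If $g_{(k)}<k$, the $k$th inequality follows from the preceding one.

**Proposition 2.2.** *Fix $\delta>0$. Let $m$ be large and $d_1\le m/\log^3m$. Then $d$ is $(2/\delta)$-tame in each of these cases.*

*(a) The sum $J$ of the $d_1+1$ largest degrees is at most $(1-2\delta)m$.*

*(b) The equations of Definition 1.1 have a solution with all $\mu_{ik}\le1-\delta$.*

*Proof.* (a) Put $u=(2m-2J)/(2m-J)\ge2\delta$. Take $z$ in the box $d_i\le z_i\le d_i/u$, with sum $Z$. Since $J<2m$, we have $d_i<n-1$, so there is a unique $t_i>0$ for which the numbers $p_l=t_iz_l/(1+t_iz_l)$, $l\ne i$, sum to $d_i$. Set $p_i=1$ and $z_i'=t_iZ$. Then $\sum d_lp_l\le J$, and so
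$$1\ge\frac{d_i}{z'_i}=\frac{\sum z_l(1-p_l)}{Z}\ge\frac{2m-J}{2m-J+J/u}=u .$$
By Brouwer's theorem the map $z\mapsto z'$ has a fixed point. Take $x=z/\sqrt Z$.

(b) We have $d_i\ge\delta x_i(X-x_i)$ and $2m\le2d_i+(X-x_i)^2$. Hence $x_i/(X-x_i)\le d_i/(\delta m)\le1$, and $x_iX\le2d_i/\delta$. □

The same calculation shows that $x_ix_k=O(d_id_k/m)$ implies $x_iX=O(d_i)$. The converse follows from $X^2\ge2m$.

If $d_i\le C(n/i)^\alpha$ with $\alpha<1$, then $J=O(n^{1-(1-\alpha)^2})$. Thus (a) covers power laws of every exponent $1+1/\alpha>2$. It also covers all sequences with $d_1=o(\sqrt m)$. Case (b) covers regular sequences of degree at most $(1-\delta)(n-1)$, and the dense sequences called tame in [Barvinok and Hartigan 13].

## 3. Previous Algorithms

### 3.1. Sequential Algorithms

[Kim et al. 09] characterized the ways of extending a partial star, which allows vertices to be processed in any order. Samplers that never get stuck and run in time $O(nm)$ appear in [Del Genio et al. 10] and [Moseman 15]. These come with no bound on the weights. For binary tables, [Bezáková et al. 12] showed that the method of [Chen et al. 05] can need exponentially many trials. [Glasserman and Lelo de Larrea 23] recomputes a maximum entropy distribution at every step.

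[Bayati et al. 10] proved asymptotic uniformity of a sequential algorithm for $d_1=O(m^{1/4-\tau})$, and for regular graphs of degree $O(n^{1/2-\tau})$. [Kryven et al. 26] extends the first range to $d_1=O(m^{1/4}/\log m)$. These algorithms can get stuck.

### 3.2. Switching and Markov Chain Algorithms

Exactly uniform sampling in linear expected time is known for $d_1^4=O(m)$ and for power laws with exponent above about 2.88 [Arman et al. 21]. It is also known for regular graphs of degree $O(\sqrt n)$ [Riordan and Wormald 27]. Within these ranges, exactness is stronger than our conclusion.

For all graphical sequences, [OpenAI 26a] bounds the mixing time of the switch chain by $2n^8$ and gives an exact sampler with polynomial expected time. Polynomial-time approximate counting follows from [OpenAI 26b]. Our contribution is nearly linear time, with exact weights, and with an accuracy guarantee that includes heavy tails and high densities.

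### 3.3. Sources of the Method

Our proposal uses the belief propagation equations and the Bethe approximation; see [Yedidia et al. 05]. Conditional Poisson proposals were used in [Chen et al. 05]. Recursions for ratios of graph counts are central to [Liebenau and Wormald 17]. The coupling in Section 6.4 adapts the one in [Chen and Gu 23], and Section 6.3 is a switching argument. The power sums in Section 7.2 are a one-dimensional form of the multipole method [Greengard and Rokhlin 87]. The condition on $J$ comes from [Gao and Greenhill 21].

## 4. The Sequential Algorithm

**Notation 4.1.** A *state* $s=(r,F)$ consists of residual degrees $r$ with even sum and a set $F$ of forbidden pairs. Its *total* is $\sum r_i$. Let $N(s)$ count the graphs with degrees $r$ that avoid $F$. For $ik\notin F$, put
$$s+ik=(r,F+ik),\qquad s\ominus ik=(r-\mathbf 1_i-\mathbf 1_k,\,F+ik),\qquad P_s(ik)=\frac{N(s\ominus ik)}{N(s)} .$$
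The *hub* is the least $v$ with $r_v>0$. A vertex $k\ne v$ is *eligible* if $r_k>0$ and $vk\notin F$. It is a *candidate* if also $N(s\ominus vk)>0$. The ideal selection probabilities are $\pi_k=P_s(vk)/r_v$.

For a nonnegative vector $y$, let $e_a(y)$ be the elementary symmetric polynomial of degree $a$. Let $y\setminus l$ be $y$ with entry $l$ set to zero, and put
$$R_a(y)=\frac{e_a(y)}{e_{a-1}(y)},\qquad I_a(l;y)=\frac{y_le_{a-1}(y\setminus l)}{e_a(y)} .$$
Thus $I_a(l;y)$ is the probability that $l$ lies in a random $a$-set chosen with probability proportional to the product of its entries. Its odds are $y_l/R_a(y\setminus l)$. We set $I_0=0$ and $1/R_0=0$.

The steps are grouped into *epochs*. The *base* $(b,F_0)$ of an epoch is its first state, with the vertices of residual degree zero deleted. Let $M$ be its total, $v_0$ its hub, and $T=\lceil\sqrt M/\log m\rceil$. The epoch ends after $T$ steps. It also ends when the hub changes, unless $F_0$ is empty and the new hub has residual degree at most $T$.

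*Messages* are positive numbers $y_{ik}$, indexed by the ordered pairs of distinct vertices with $ik\notin F_0$. Let $Y_i=(y_{li})_l$, with undefined entries equal to zero. Define
$$(\mathcal By)_{ik}=1/R_{b_i}(Y_i\setminus k).$$

> **Algorithm 1.** Input: a graphical sequence $d$.
>
> 1. Set $s=(d,\varnothing)$ and $W=1$.
> 2. If $r=0$, output the graph $F$ and the weight $W$. Otherwise let $v$ be the hub.
> 3. If the total is at most $M_0=\log m/\log\log m$, compute $q=\pi$ by enumeration and go to step 6.
> 4. If an epoch is beginning, start from $y_{ik}=b_i/\sqrt M$ and apply $\mathcal B$ approximately, $\lceil\log^2M\rceil$ times.
> 5. If some eligible vertex is not a candidate, let $q$ be uniform on the candidates. Otherwise put $w_k=1/R_{r_k}(Y_k\setminus v_0)$ for eligible $k$ and $w_k=0$ for other $k$, and let $q_k$ approximate $I_{r_v}(k;w)/r_v$.
> 6. Draw $k$ from $q$. Replace $W$ by $W/(r_vq_k)$ and $s$ by $s\ominus vk$. Return to step 2.

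For example, take $d=(2,2,1,1)$ and suppose that $q=\pi$ throughout. Vertex 1 is first joined to vertex 3 with probability $1/4$. Vertex 4 is then eligible but is not a candidate, so the edges $12$ and $24$ follow. The weight is $2=N(d)$.

Some remarks on the steps are in order.

1. Section 7 specifies the approximations. On every input they produce an exactly known rational distribution $q$ whose support is the set of candidates.
2. Hubs are taken in decreasing order of their original degrees. This order preserves tameness in the sense of Section 8.1.
3. The weight is stored as a list of its factors. For $m<16$ we use step 3 throughout.

## 5. Proof that the Algorithm Never Gets Stuck

In every state reached, each forbidden pair whose ends both have positive residual degree contains the hub. For such states we have the following result of [Kim et al. 09].

**Lemma 5.1.** *We have $N(s)>0$ if and only if there are at least $r_v$ eligible vertices and the following sequence $g$ is graphical: set $r_v$ to zero, and subtract 1 at $r_v$ eligible vertices of highest residual degree. Moreover, if $k$ is a candidate, so is every eligible $l$ with $r_l\ge r_k$.*

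*Proof.* Suppose that a graph counted by $N(s)$ contains $vk$ but not $vl$, where $l$ is eligible and $r_l\ge r_k$. Outside $\{v,k,l\}$, vertex $l$ has more neighbors than $k$, so some $u$ there is adjacent to $l$ but not to $k$. Replace $vk,lu$ by $vl,ku$. Both assertions follow by applying this switching. □

Counting the edges at $v$ gives $\sum_kN(s\ominus vk)=r_vN(s)$. Hence a candidate always exists, and every realization is reached.

A given realization arises from one run for each way of ordering the edges added at each hub. The number of these runs is the product of the values of $r_v$ over the steps, as in [Blitzstein and Diaconis 11, Proposition 8.2]. This proves Theorem 1.2(a) apart from the time bound. It also gives
$$W/N(d)=\prod_{\text{steps}}\pi_k/q_k.\tag{5.1}$$

## 6. Edge Probabilities

### 6.1. Good Bases

Fix a base $(b,F_0)$. It has a realization, and $F_0$ is a star, possibly empty. Put $\Delta=\max_i(b_i+\deg_{F_0}i)$ and $\operatorname{vol}A=\sum_{i\in A}b_i$.

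**Definition 6.1.** The base is *$K$-good* if

- (G1) $\Delta\le M/\log M$;
- (G2) every set of at most $\Delta+1$ vertices has volume at most $(1-1/K)M$;
- (G3) $\mathcal B$ has a fixed point with $1/K\le y_{ik}\sqrt M/b_i\le K$.

Constants $c,C>0$ and those implicit in $O$ and $\asymp$ depend only on $K$, and $M$ is large in terms of $K$. Until Section 6.3 we assume only (G1) and (G2).

Call $l$ *light* if $b_l\Delta\le4KM$. Fewer than $\Delta/4K$ vertices are not light. A vertex outside the $\Delta+1$ largest has $b_l\le\min(\Delta,M/\Delta)\le\sqrt M$. Therefore
$$\operatorname{vol}\{l\notin E:\ l\text{ light}\}\ge M/2K\qquad\text{if }|E|\le\Delta+1+\sqrt M/4K.\tag{6.1}$$
Also, $ab_l=O(M)$ when $l$ is light and $a\le\Delta+\sqrt M$.

For a nonnegative vector $y$, call $(y,a)$ *regular* if $y_l=O(b_l/\sqrt M)$ for all $l$, and $y_l\asymp b_l/\sqrt M$ outside a set of at most $\Delta-a+\sqrt M/8K$ vertices.

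**Lemma 6.2.** *Let $(y,a)$ be regular, with $a\ge1$.*

*(a) $R_{a+1}(y)\le R_a(y\setminus l)\le R_a(y)$.*

*(b) $R_a(y)\asymp\sqrt M/a$ and $R_a(y)/R_{a+1}(y)\le1+C/a$.*

*(c) The numbers $Q_l=\partial\log R_a/\partial\log y_l$ are nonnegative and sum to 1. They satisfy $Q_l\le C\min(1/a,\,y_l/\sqrt M)$, and $Q_l\ge cy_l/\sqrt M$ for light $l$.*

*Proof.* Newton's inequalities say that $aR_a$ is nonincreasing in $a$. The ratio $R_a(y)$ is a mediant of $R_a(y\setminus l)$ and $R_{a-1}(y\setminus l)$, which gives (a). Differentiation gives $Q_l=I_a(l)-I_{a-1}(l)$. These numbers sum to 1, and they are nonnegative because $R_a(y\setminus l)$ decreases in $a$.

The identity $R_aI_a(l)=y_l(1-I_{a-1}(l))$ yields
$$aR_a=\sum_ly_l(1-I_{a-1}(l)).\tag{6.2}$$
The right side is the expected sum of $y$ outside a random $(a-1)$-set, so it has order $\sqrt M$ by (6.1). The same holds for $y\setminus l$. Thus the odds of $I_a(l)$ have order $ay_l/\sqrt M$, and the light vertices give $V:=\sum_lI_a(l)(1-I_a(l))\ge ca$.

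The same identity, used at $a$ and $a+1$, gives
$$\frac{R_a}{R_{a+1}}V=\sum_lI_{a+1}(l)(1-I_{a-1}(l))\le V+2 .$$
This proves (b).

Finally, $Q_l=I_a(l)(1-I_{a-1}(l))(1-\omega)$, where $\omega=R_a(y\setminus l)/R_{a-1}(y\setminus l)$. Newton's inequalities and (b) give $1-\omega\asymp1/a$, and (c) follows. □

### 6.2. Fixed Points

For message arrays $y,z$, let $\|y,z\|$ be the maximum of $|\log(y_{ik}/z_{ik})|$. Let $\operatorname{osc}(y,z)$ be the maximum of $\log(y_{ik}/z_{ik})$ minus its minimum. Note that $\mathcal B(ty)=\mathcal B(y)/t$.

**Lemma 6.3.** *(a) The map $\mathcal B$ increases neither distance. On arrays with $y_{ik}\asymp b_i/\sqrt M$, the map $\mathcal B^2$ contracts $\operatorname{osc}$ by a factor $1-c$.*

*(b) Suppose that $y_{ik}\asymp b_i/\sqrt M$ and*
$$\sum_ib_i\max_k\big|\log\big((\mathcal By)_{ik}/y_{ik}\big)\big|\le\epsilon M,$$
*where $\epsilon$ is sufficiently small. Then $\mathcal B$ has a fixed point $y^*$ with $\|y^*,\mathcal By\|\le C\epsilon$.*

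*Proof.* In logarithmic coordinates, the Jacobian of $\mathcal B$ is minus a stochastic matrix. This gives the first assertion.

By Lemma 6.2(c), two steps of such matrices lead from $(i,k)$ through $(l,i)$ to $(j,l)$ with probability at least $cb_lb_j/M^2$. This holds whenever $l,j$ are light, $l\ne k$, $j\ne i$, and the pairs $il,lj$ are allowed. Since $F_0$ is a star, (6.1) shows that any two rows of the Jacobian of $\mathcal B^2$ have common mass at least $c$. Integrating along a segment proves (a).

In (b), the upper bound on $Q_l$ gives $\|\mathcal B^2y,\mathcal By\|\le C\epsilon$. By (a) and induction, all further iterates stay within $\operatorname{osc}$-distance $C\epsilon$ of $\mathcal By$, and they converge up to scaling. Scale the limit $z$ so that $\|z,\mathcal By\|\le C\epsilon$. Then $\mathcal Bz=\lambda z$ with $\lambda=1+O(\epsilon)$, and $y^*=\sqrt\lambda\,z$ is a fixed point. □

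### 6.3. Augmenting Walks

Now let the base be $K$-good, with fixed point $y$. Put $p_{ik}=y_{ik}y_{ki}/(1+y_{ik}y_{ki})$ on allowed pairs, and $p_{ik}=0$ elsewhere, including the diagonal. Then $p_{ik}=I_{b_i}(k;Y_i)$, so $\sum_kp_{ik}=b_i$.

Let $H$ be a graph with degrees at most $b$ that avoids $F\supseteq F_0$. A pair of distinct vertices is *open* if it lies in neither $H$ nor $F$. An *$h$-walk* from $i$ to $j$ is a list of directed edges $k_1l_1,\dots,k_hl_h$ of $H$ such that $ik_1,l_1k_2,\dots,l_hj$ are open. A $0$-walk just means that $ij$ is open.

Call an $h$-walk *proper* if its $2h$ vertices are distinct and differ from $i$ and $j$. Exchanging the edges of a proper walk for its open pairs adds $\mathbf 1_i+\mathbf 1_j$ to the degrees.

**Lemma 6.4.** *Suppose that $\sum_l(b_l-\deg_Hl)+|F\setminus F_0|\le\sqrt M/8K$. For any $i,j$, possibly equal, there is $1\le h\le C$ for which there are at least $cM^h$ proper $h$-walks from $i$ to $j$.*

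*Proof.* Fix a small $\theta>0$. Start with $A=\{k:ik\text{ open}\}$, which has volume at least $M/2K$ by (6.1). Define
$$B=\{l:\ l\text{ has at least }\theta b_l\text{ neighbors in }A\},$$
$$A^+=A\cup\{k:\operatorname{vol}\{l\in B:lk\text{ open}\}\ge\theta M\}.$$
Replace $A$ by $A^+$ until $\operatorname{vol}(A^+\setminus A)\le\theta M$. This takes at most $1/\theta$ rounds.

Each vertex added is reached from the previous $A$ by at least $\theta^2M$ one-edge extensions. By induction and the pigeonhole principle, each $k$ in the final $A$ is the end of at least $c_\theta M^h$ $h$-walks from $i$, for some $h\le1/\theta$.

For the final $A$ and $B$, symmetry of $p$ and $H$ gives
$$\sum_{l\in B,\,k\notin A}(p_{lk}-H_{lk})+\sum_{l\notin B,\,k\in A}(H_{lk}-p_{lk})=O(\sqrt M).$$
The positive terms of the first sum come from open pairs and from $F\setminus F_0$. Since $p_{lk}\le Cb_lb_k/M$, the stopping rule bounds their total by $C\theta M$. Those of the second sum total at most $\theta M$, by the definition of $B$. Hence the absolute values of all the terms total at most $C\theta M$.

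For an allowed pair with $l$ light, $|p_{lk}-H_{lk}|\ge cb_lb_k/M$. The diagonal and $F_0$ contribute only $O(\Delta M)=o(M^2)$ to $\sum b_lb_k$. So, writing $L$ for the set of light vertices,
$$\operatorname{vol}(L\setminus B)\operatorname{vol}A+\operatorname{vol}(L\cap B)\operatorname{vol}A^c\le C\theta M^2 .$$
The first term forces $\operatorname{vol}(L\cap B)\ge cM$. The second then gives $\operatorname{vol}A^c\le C\theta M$.

By (6.1), at least $cM$ directed edges $kl$ have $lj$ open. For small $\theta$, half of these have $k\in A$. Appending them to the walks above gives at least $cM^h$ $h$-walks from $i$ to $j$, for some $1\le h\le C$. Only $O(\Delta M^{h-1})=o(M^h)$ of them are improper. □

For a state $s=(r,F)$ with $0\le r\le b$ and $F\supseteq F_0$, define
$$\ell_i=b_i-r_i+\deg_{F\setminus F_0}i,\qquad\lambda_i=\min(1,\ell_i/b_i).$$
Its *level* is $\ell=\sum\ell_i$. Put $\gamma=1/200K$, and call the state *near* if $\ell\le2\gamma\sqrt M$.

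**Lemma 6.5.** *Every near state has $N(s)>0$. Put $Z(r)=N(r,F)\prod r_l!$. If $(r,F)$ and $(r-\mathbf 1_i-\mathbf 1_j,F)$ are near, then $Z(r)\asymp MZ(r-\mathbf 1_i-\mathbf 1_j)$.*

*Proof.* Take a realization of the base. Delete its edges in $F$, and then further edges until all degrees are at most $r$. This lowers the degree sum by at most $3\ell$. Repeated use of Lemma 6.4 now produces the degrees $r$.

The number $Z(r)$ counts pairings of labeled stubs that give simple graphs avoiding $F$. Let $r^-=r-\mathbf 1_i-\mathbf 1_j$, and call the two additional stubs of $r$ *special*.

A pairing for $r^-$ has at least $cM^h$ proper $h$-walks from $i$ to $j$, for some $1\le h\le C$. Each gives a pairing for $r$. To reverse the operation we choose only $h-1$ ordered pairs, because the first and last new pairs contain the special stubs. Hence $Z(r)\ge cMZ(r^-)$.

Conversely, at most $Z(r^-)$ pairings for $r$ join the special stubs to each other. In any other pairing, delete the two pairs containing them, and join the two freed partners by a proper $h$-walk. There are at least $cM^h$ choices, and each gives a pairing for $r^-$. Reversal requires choosing $h+1$ ordered pairs. Hence $Z(r)\le CMZ(r^-)$. □

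In particular, the odds of $P_s(ik)$, namely $N(s\ominus ik)/N(s+ik)$, have order $r_ir_k/M$.

### 6.4. A Coupling

For a near state, let $Y_i^F$ be $Y_i$ with the entries $l$ such that $il\in F$ set to zero. Put $y'_{ik}=1/R_{r_i}(Y_i^F\setminus k)$. Then $y'_{ik}\asymp r_i/\sqrt M$ and
$$y'_{ik}=y_{ik}(1+O(\lambda_i)).\tag{6.3}$$
Indeed, Lemma 6.2(a,b) gives (6.3) when $\ell_i\le b_i/2$. Otherwise it follows from $y'_{ik}=O(y_{ik})$.

**Theorem 6.6.** *If the base is $K$-good, $s$ has level $\ell\le\gamma\sqrt M$, and $ik\notin F$, then*
$$\frac{P_s(ik)}{1-P_s(ik)}=y'_{ik}y'_{ki}\Big(1+O\Big(\frac{\ell+1}{M}\Big)\Big).$$

*Proof.* We may assume $r_i,r_k\ge1$. Define
$$\widehat N(s)=\frac{\prod_ie_{r_i}(Y_i^F)}{\prod_{ik\notin F}(1+y_{ik}y_{ki})},\qquad\psi(s)=\frac{\widehat N(s)}{N(s)},$$
where the denominator runs over unordered pairs. Call two states *neighbors* if they have the same $F$ and their degree vectors are at $\ell_1$-distance 2. We have $\widehat N(s\ominus ik)/\widehat N(s+ik)=y'_{ik}y'_{ki}$. It therefore suffices to show that $\psi$ changes by a factor $1+O((\ell+1)/M)$ between neighbors. Lemmas 6.2(b) and 6.5 already show that this factor is bounded above and below.

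*Two random moves.* Move $\mathsf V(i)$ goes to $s\ominus ik$ with probability $P_s(ik)/r_i$. This probability is at most $Cb_k/M$, and it is at least $cr_k/M$ for allowed light $k$. Move $\mathsf E(ik)$ goes to $s\ominus ik$ with probability $P_s(ik)$, and to $s+ik$ otherwise. We say that the pair is then *present* or *absent*.

Put $p^i_k=I_{r_i}(k;Y_i^F)$ and $p=p_{ik}$. Directly from the definition,
$$\frac{\widehat N(s\ominus ik)}{\widehat N(s)}=\frac{p^i_kp^k_i}{p},\qquad\frac{\widehat N(s+ik)}{\widehat N(s)}=\frac{(1-p^i_k)(1-p^k_i)}{1-p}.\tag{6.4}$$
The odds of $p^i_k$ are $y'_{ik}y_{ki}$. So (6.3) gives $|p^i_k-p|\le Cp\lambda_i$, and this improves to $Cp(1-p)\lambda_i$ when $b_i\ge\sqrt M$. If both $b_i$ and $b_k$ are less than $\sqrt M$, then $1-p\ge c$.

The second ratio in (6.4) has order
$$\frac{1+b_ib_k/M}{(1+r_ib_k/M)(1+b_ir_k/M)}\asymp\frac1{1+r_ir_k/M}\asymp\frac{N(s+ik)}{N(s)} .$$
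Here we used that $r_k\asymp b_k$ when $b_k\ge\sqrt M$, and likewise for $i$. Thus each move changes $\psi$ by a bounded factor.

By (6.4), move $\mathsf V(i)$ multiplies $\psi$ in expectation by
$$\frac1{r_i}\sum_kp^i_k\frac{p^k_i}{p_{ik}}=1+O\Big(\sum_k\frac{b_k}{M}\lambda_k\Big)=1+O(\ell/M).\tag{6.5}$$
Move $\mathsf E(ik)$ multiplies it in expectation by
$$1+\frac{(p^i_k-p)(p^k_i-p)}{p(1-p)}=1+O(p_{ik}\lambda_i\lambda_k).\tag{6.6}$$

*One round.* Let $s,s'$ be neighbors of level at most $\ell$, with degrees $r,r'$. After exchanging them if necessary, there are two cases.

1. Suppose that $r-r'=\mathbf 1_i-\mathbf 1_j$ with $i\ne j$. Apply $\mathsf V(i)$ to $s$ and $\mathsf V(j)$ to $s'$, coupling their choices $k,k'$ maximally. Unless $ik$ and $jk'$ are the same pair, then apply $\mathsf E(jk')$ to the first state and $\mathsf E(ik)$ to the second, independently. The forbidden sets agree again. The new degree difference is one of $\mathbf 1_{k'}-\mathbf 1_k$, $-\mathbf 1_j-\mathbf 1_k$, $\mathbf 1_i+\mathbf 1_{k'}$ and $\mathbf 1_i-\mathbf 1_j$. By (6.1), with probability at least $c$ the vertex $k=k'$ is light and both pairs are absent. In that event the states coincide.

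2. Suppose that $r-r'=\mathbf 1_i+\mathbf 1_j$. Apply $\mathsf V(i)$ to $s$, with choice $k$, and apply $\mathsf E(ik)$ to $s'$. If the pair is present, the difference is unchanged. With probability at least $c$ it is absent, and the difference becomes $\mathbf 1_j-\mathbf 1_k$.

Each $\mathsf E$-move involves a vertex $k$ chosen with probability $O(b_k/M)$. A preceding $\mathsf V$-move raises $\lambda_k$ by at most $2/b_k$. Since $p_{ik}\lambda_i\le C\min(1,\ell_ib_k/M)$, the error in (6.6) is $O(\lambda_k+(\ell+1)/M)$, with $\lambda_k$ taken at the start of the round. Its mean is $O((\ell+1)/M)$. Together with (6.5), this shows that a round preserves the expectation of $\psi$ on each side up to a factor $1+O((\ell+1)/M)$.

*Iteration.* Run two rounds, stopping if the states coincide. The resulting states $s_2,s_2'$ have level at most $\ell+16$. They coincide with probability at least $c$ and are otherwise neighbors.

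Let $\eta_\ell$ be the maximum of $\psi(s)/\psi(s')-1$ over neighbors of level at most $\ell$. Since $\psi(s_2')\asymp\psi(s')$,
$$E\psi(s_2)\le E\psi(s_2')+\eta_{\ell+16}\big(E\psi(s_2')-c\psi(s')\big).$$
Hence $\eta_\ell\le(1-c)\eta_{\ell+16}+C(\ell+1)/M$. We iterate this $O(\log M)$ times. All states involved remain near, so the last $\eta$ is $O(1)$. This gives $\eta_\ell=O((\ell+1)/M)$. □

## 7. Running Time

We now specify the approximations and bound their cost. Write $\widetilde O$ to suppress powers of $\log m$. Messages and the $w_k$ are rounded to $O(\log m)$ bits and clipped to $[m^{-2},m^2]$. A quantity that cannot be evaluated is replaced by 1. The time bounds thus hold on every input, while the accuracy claims concern good bases and large $m$.

### 7.1. Finding the Candidates

Maintain the sequence $g$ of Lemma 5.1, and keep the eligible vertices in a balanced tree ordered by residual degree. Changing an entry of $g$ by 1 changes one $g_j^*$ and one $g_{(j)}$. A binary tree that stores sums and minimum prefix sums of $g_j^*-g_{(j)}-1$ therefore supports such changes, and the test of Theorem 2.1, in time $O(\log m)$.

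A new hub requires $2r_v$ unit changes. Choosing one of the top $r_v$ eligible vertices leaves $g$ unchanged. Choosing another vertex $k$ replaces $g$ by $g+\mathbf 1_l-\mathbf 1_k$, where $l$ is the last of the top $r_v$. By Lemma 5.1, binary search finds the candidates in amortized time $O(\log^2m)$ per edge.

This works for any order of hubs. In particular it implements the original algorithm of Blitzstein and Diaconis in time $O(m\log^2m)$.

### 7.2. Evaluating Symmetric Polynomials

The *summary* of a multiset $Y$ of at most $2m$ numbers in $[m^{-2},m^2]$ lists the exact power sums of its elements in each interval $[2^h,2^{h+1})$, up to order $\lceil\log^3m\rceil$. Summaries have size $\widetilde O(1)$ and are additive under unions.

**Lemma 7.1.** *Given $a$ and the summaries of $Y'\subseteq Y$, one can approximate $\log R_a(Y)$ and $\sum_{l\in Y'}I_a(l;Y)$ in time $\widetilde O(1)$. If $(Y,a)$ is regular, the errors are at most $m^{-20}$.*

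*Proof.* The second quantity is the derivative of $\log e_a$ with respect to $\log u$ when $Y'$ is multiplied by $u$. The next derivative is a variance, and is at most $4m^2$. Using a difference quotient with $u=1+m^{-25}$, it suffices to compute $\log e_a$ to within $m^{-50}$, allowing this rescaling.

If $a\le\log^3m$, Newton's identities give $e_a$ exactly, using numbers with $\widetilde O(1)$ bits.

Otherwise consider $f(z)=\sum_{y\in Y}\log(1+zy)$ for $\operatorname{Re}z\ge0$. Expand each term about the midpoint $y_0$ of its interval. Since $|z(y-y_0)/(1+zy_0)|\le1/2$, the summary gives $f$ and its first two derivatives in $\log z$ with error $m^{-\omega(1)}$.

Let $\xi$ be a sum of independent indicators with odds $ty$, for $y\in Y$. Then
$$e_a(Y)=t^{-a}e^{f(t)}P(\xi=a).$$
Let $t^*$ be the value for which $E\xi=a$, and find $t=t^*(1+O(m^{-2}))$ by bisection. An integer mean of a sum of independent indicators is a mode [Jogdeo and Samuels 68]. Hence $P(\xi=a)\ge c/m$ and $1/R_a\le t^*\le1/R_{a+1}$. So $t\asymp a/\sqrt M$, and the light vertices give $\sigma^2:=\operatorname{Var}\xi\ge ca$.

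Compute $P(\xi=a)$ by discrete Fourier inversion at $\lceil\sigma\log m\rceil$ equally spaced angles. Bernstein's inequality bounds the aliasing error by $e^{-c\log^2m}$. The characteristic function is $e^{f(te^{i\theta})-f(t)}$, and its modulus is at most $e^{-\sigma^2(1-\cos\theta)}$. We may thus keep only the $O(\log^2m)$ angles with $|\theta|\le(\log m)/\sigma$, at the cost of a similar error. These angles lie in the half-plane where $f$ is available. □

### 7.3. Computing the Messages

Group the vertices of the base into *classes* according to $b_i$ and their role in the star $F_0$: center, leaf, or neither. There are $O(\sqrt M)$ classes, and messages depend only on the classes of their ends. Even so, there are too many messages to store individually. Put
$$\delta_M=\frac1{\sqrt M\log m}+\frac{\log^2M}{M}.$$

**Lemma 7.2.** *Step 4 can be carried out in time $\widetilde O(\sqrt M)$, including the summary of $Y_k$ for each class. For a $K$-good base, the result is within a factor $1+O(\delta_M)$ of a scalar multiple of the fixed point.*

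*Proof.* Let $\eta=1/(\sqrt M\log^3m)$. Given the current array $y$, let $z_k$ be any one message sent by class $k$, and sort the classes by $z_k$.

For each class $i$, divide the range of $\log z_k$ into cells of width $\min(1,\eta b_i)$. In each cell that contains an allowed target $k$, evaluate $(\mathcal By)_{ik}$ at one such target by Lemma 7.1. Use that value for the whole cell. Targets of the center are treated individually. At most three classes share a value of $b_i$, so the number of cells is
$$O(\log m)\sum_{\text{classes }i}\Big(1+\frac1{\eta b_i}\Big)=\widetilde O(\sqrt M).$$

Each new row is a step function along the sorted list. Sweep through the list while maintaining the summary of the messages to the current class, with multiplicities. This takes one update per step of a row. For each class, subtract its own entry and, for a leaf of the star, the entry of the center. Compute the center's summary directly. One iteration therefore costs $\widetilde O(\sqrt M)$.

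For accuracy, suppose inductively that the arrays so far have $y_{ik}\asymp b_i/\sqrt M$. By Lemma 6.2(a,b), all messages sent by $k$ have logarithm $\log z_k+O(1/b_k)$.

Let $k,k'$ lie in the same cell for $i$. Then $b_k\asymp b_{k'}$. The multisets $Y_i\setminus k$ and $Y_i\setminus k'$ differ in one entry, whose logarithm changes by $O(\eta b_i+1/b_k)$. By Lemma 6.2(c), the error in the logarithm of the new message is
$$O\big(\min(1/b_i,\,b_k/M)(\eta b_i+1/b_k)\big)=O(\eta+1/M).$$

By Lemma 6.3(a), these errors accumulate to $O(\delta_M)$. The exact iterates stay within distance $\log K$ of the fixed point, which closes the induction. After $\lceil\log^2M\rceil$ iterations, their $\operatorname{osc}$-distance from it is $O(1/M)$. □

### 7.4. Choosing the Edge

Keep the eligible vertices at the leaves of a balanced tree. Vertices untouched in this epoch share one leaf per class, and the others have individual leaves. Each node stores the summary of the weights $w_k$ below it.

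To draw $k$, descend from the root. At each node, estimate $\sum I_{r_v}(l;w)$ over each nonempty child by Lemma 7.1. Round the estimates, clip them to $[m^{-15},2m]$, and branch in proportion to them. At a leaf, choose a vertex uniformly. The product of the probabilities used is exactly $q_k$, and it is positive for every eligible $k$.

The tree is built in time $\widetilde O(\sqrt M)$ per epoch. Each edge causes $O(1)$ amortized updates to the tree and to the class lists. In particular, the neighbors of a hub are restored when that hub is finished.

Call an epoch *full* if it has $T$ steps. Apart from the last two, every epoch is full or adjacent to a full one. Indeed, an epoch with $F_0\ne\varnothing$ follows a full epoch, and a new hub with residual degree above $T$ starts a full epoch. Thus the cost of starting epochs is $\widetilde O(1)$ per edge. Step 3 enumerates at most $M_0^{M_0/2}\le\sqrt m$ pairings each time. This completes the proof of Theorem 1.2(a).

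**Proposition 7.3.** *Throughout an epoch with a $K$-good base, $q_k=\pi_k(1+O(\delta_M))$.*

*Proof.* The states of the epoch have level at most $4T\le\gamma\sqrt M$. By Lemma 6.5, every eligible vertex is a candidate. The proposal is invariant under scaling of $y$. By Lemmas 7.1, 7.2 and 6.2(c), we may therefore assume that $y$ is the exact fixed point and that $q_k=I_{r_v}(k;w)/r_v$.

If $v=v_0$, then $w_k=y'_{kv}$ for eligible $k$. Otherwise the vectors $Y_k\setminus v_0$ and $Y_k^F\setminus v$ differ only at the hubs of this epoch. The base degrees of these hubs total at most $4T$, by the rule for ending epochs. So Lemma 6.2(c) gives $w_k=y'_{kv}(1+O(T/M))$ in both cases.

Next, (6.3) gives $|y'_{lv}-y_{lv}|=O(\ell_l/\sqrt M)$. Interpolating linearly and using Lemma 6.2(c) again, we get
$$R_{r_v}(w\setminus k)=R_{r_v}(Y_v^F\setminus k)(1+O(T/M)).$$
Thus $I_{r_v}(k;w)$ has odds $y'_{kv}y'_{vk}(1+O(T/M))$. Compare with Theorem 6.6. □

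## 8. Importance Sampling

Let $d$ be $K$-tame and $m$ large. The *ideal process* uses the probabilities $\pi_k$ at every step, and it generates a uniform realization. We first show that its states are very likely to be good.

### 8.1. The Residual States

Since $d_i-d_j=\sum_{l\ne i,j}(\mu_{il}-\mu_{jl})$, the $x_i$ are nonincreasing. Also $2m\le X^2\le2Km$. Fix $v$, put $V=\{v,\dots,n\}$, and define
$$\bar d_k=\sum_{l\in V-k}\mu_{kl},\qquad\bar M=\sum_{k\in V}\bar d_k,\qquad\bar X=\sum_{k\in V}x_k,\qquad h(\tau)=\sum_{l\in V}\frac{x_l}{1+\tau x_l}.$$
The largest $\bar d_k$ is $\bar\Delta=\bar d_v$. Assume that $\bar M$ is large. Since $\bar M\le\bar X^2$, so is $\bar X$. We need three facts.

First, $1/(1+x_kx_l)$ increases with $l$, so $h(x_k)/\bar X\ge d_k/(x_kX)\ge1/K$. Since $0\le h(x_k)-\bar d_k/x_k\le1/2$,
$$x_k\bar X/2K\le\bar d_k\le x_k\bar X,\qquad\bar M\asymp\bar X^2.\tag{8.1}$$

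Second,
$$\bar\Delta=O(\bar M/\log^3\bar M).\tag{8.2}$$
If $x_v^2\le2K$, this follows from (8.1). Otherwise the vertices before $v$ contribute at most $X/2K$ to $\sum_lx_l/(1+x_vx_l)\ge X/K$. Then $\bar X\ge X/2K$, and (8.2) follows from the bound on $d_1$.

Third, let $A$ consist of the first $\lfloor\bar\Delta\rfloor+1$ vertices of $V$. Then $\sum_{l\in V\setminus A}\mu_{vl}\ge\sum_{l\in A-v}(1-\mu_{vl})$. By Cauchy–Schwarz,
$$2x_v\sum_{l\in V\setminus A}x_l\ge\sum_{l\in V-v}\mu_{vl}(1-\mu_{vl})\ge\frac{\bar d_v^2}{x_v\bar X}.$$
Together with (8.1), this gives
$$\bar d(V\setminus A)\ge c\bar M.\tag{8.3}$$

Fix a small $\epsilon>0$, and let $t=\lceil\log^2\bar M\rceil$. Call $k\in V$ *small* if $\bar d_k\le t/\epsilon$, and *big* otherwise. Let $S$ be the set of small vertices.

**Lemma 8.1.** *There is $K_1=K_1(K)$ with the following property, for $\epsilon$ small enough and $\bar M$ large in terms of $K$ and $\epsilon$. A base supported in $V$ is $K_1$-good if*
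$$b_k+\deg_{F_0}k\le(1+\epsilon)\bar d_k+2t\ \text{ for all }k,\qquad b(S)\le\bar d(S)+2\epsilon\bar M,$$
$$(1-3\epsilon)\bar M\le M\le(1+2\epsilon)\bar M.$$
*The initial base $(d,\varnothing)$ is $K_1$-good, with fixed point $y_{ik}=x_i(1+o(1))$ uniformly.*

*Proof.* The constants in this proof do not depend on $\epsilon$. Condition (G1) follows from (8.2), which also gives $t\Delta=o(\bar M)$.

By (8.3), any $\Delta+1$ vertices have $\bar d$-volume at most
$$(1-c)\bar M+(\epsilon\bar\Delta+2t+2)\min(\bar\Delta,\bar M/\bar\Delta)\le(1-c+2\epsilon)\bar M .$$
Their $b$-volume is at most $1+\epsilon$ times this, plus $2t(\Delta+1)$. This gives (G2).

Big vertices have $b_k\le(1+3\epsilon)\bar d_k$. The hypotheses therefore imply
$$\sum_{k\text{ big}}|b_k-\bar d_k|+|b(S)-\bar d(S)|=O(\epsilon\bar M).\tag{8.4}$$

Put $z_k=x_kb_k/\bar d_k\asymp b_k/\sqrt M$, and take the messages $y_{kl}=z_k$. Let $k$ be a vertex other than the center of the star. Put $\tau=(\mathcal By)_{kl}\asymp b_k/\bar X$ and $Y=Y_k\setminus l$. By Lemma 6.2(a), for the entries $j$ of $Y$,
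$$I_{b_k-1}(j;Y)\le\frac{\tau z_j}{1+\tau z_j}\le I_{b_k}(j;Y).$$
The differences of the outer terms sum to 1, and $Y$ omits at most three of the $z_j$. So (6.2) gives
$$\frac{b_k}{\tau}=\sum_j\frac{z_j}{1+\tau z_j}+O(\max z_j),\qquad\max z_j=o(\bar X).$$

For small $j$, the products $\tau x_j$, $\tau z_j$ and $x_vx_j$ are $o(1)$ by (8.2). Hence $x_j\sim\bar d_j/\bar X$ and $z_j=(1+o(1))b_j/\bar X$. For big $j$ we have $|z_j-x_j|=O(|b_j-\bar d_j|/\bar X)$. By (8.4), it follows that
$$b_k/\tau=h(\tau)+O(\epsilon\bar X).$$

If $k$ is small, then $h(\tau)\sim\bar X$, so $\tau=z_k(1+O(\epsilon))$.

If $k$ is big, then $\tau=O(x_k)$. On this range $h\ge c\bar X$, and by Cauchy–Schwarz the derivative of $\log(\tau h(\tau))$ with respect to $\log\tau$ is at least $h(\tau)/\bar X\ge c$. Comparing with $\bar d_k\sim x_kh(x_k)$ gives
$$|\log(\tau/z_k)|=O\big(\epsilon+|\log(b_k/\bar d_k)|\big).$$

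Now $b_k|\log(b_k/\bar d_k)|\le2|b_k-\bar d_k|$ for big $k$. The center of the star contributes only $O(\Delta)$ to the sum in Lemma 6.3(b). By (8.4), that lemma applies with error $O(\epsilon)$, which gives (G3).

For the initial base, $b=\bar d=d$ and $z=x$. Every $\tau$ is then $x_k(1+O(\epsilon))$, and $\epsilon$ may be taken arbitrarily small. □

From now on, $\epsilon$ is fixed in terms of $K$.

**Lemma 8.2.** *Let $G$ be a uniform realization, and let $g_k$ be the degree of $k$ in $G[V]$. With probability at least $1-Ce^{-c\log^2\bar M}$,*
$$g_k\le(1+\epsilon)\bar d_k+2t\ \text{ for all }k,\qquad g(S)\le\bar d(S)+2\epsilon\bar M,$$
$$(1-\epsilon)\bar M\le g(V)\le(1+2\epsilon)\bar M.$$

*Proof.* Apply Theorem 6.6 to the initial base. Condition on the presence of a set $H$ of at most $u=\lfloor c\sqrt m\rfloor$ edges, with $c$ small. Lemma 6.2(a) gives $y'_{kl}\le y_{kl}$ in the resulting state. Together with (6.3), this shows that for $kl\notin H$,
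$$1-o(1)-C\frac{\deg_Hk}{d_k}-C\frac{\deg_Hl}{d_l}\le\frac{P(kl\in G\mid H\subseteq G)}{\mu_{kl}}\le1+o(1).\tag{8.5}$$

Let $\xi$ count the edges of $G$ in a fixed set of pairs, and let $\mu$ be the sum of the $\mu_{kl}$ over that set. By (8.5), the $t$th factorial moment of $\xi$ is at most $((1+\epsilon/2)\mu)^t$. Hence
$$P(\xi\ge(1+\epsilon)\mu+2t)\le C\min(1,\mu)e^{-ct}.$$
Apply this to each $g_k$ and sum over $k$. Apply it also to $g(S)$ and $g(V)$, each of which is a sum of two such counts. This proves the upper bounds.

For the lower bound, let $D=d(V)$. Then $\zeta=D-g(V)$ counts the edges leaving $V$. We have $\bar X X/K\le D\le\bar XX$ and $\bar d_k/d_k\le K\bar X/X$. Given $j<u$ edges leaving $V$, (8.5) shows that the conditional mean of $g(V)$ is at least
$$(1-o(1))\bar M-Cu\bar X/X\ge(1-\epsilon/2)\bar M .$$
So the $u$th factorial moment of $\zeta$ is at most $\prod_{j<u}(D-j-(1-\epsilon/2)\bar M)$. These factors are positive, since $D\ge\bar M$ and $\epsilon D/2>u$. Markov's inequality now gives
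$$P(g(V)\le(1-\epsilon)\bar M)\le(1-\epsilon\bar M/2D)^u\le e^{-c\bar X}.\qquad\square$$

**Corollary 8.3.** *The probability that the ideal process visits a state with total at least $M_*$ that is not $K_1$-good as a base is at most $Ce^{-c\log^2M_*}$.*

*Proof.* Write $\bar M_v$ for $\bar M$, and assume that $M_*$ is large. Start with $v_1=1$. Let $v_{j+1}$ be the first index at which $\bar M_v\le(1-\epsilon)\bar M_{v_j}$. By (8.2), $\bar M_{v_{j+1}}\ge(1-2\epsilon)\bar M_{v_j}$. Stop at the first of these indices with $\bar M\le M_*/2$.

Apply Lemma 8.2 at all of these indices. The failure probabilities sum to at most $Ce^{-c\log^2M_*}$. Suppose that there is no failure.

In a state whose hub lies in $[v_j,v_{j+1})$, each $b_k+\deg_{F_0}k$ is at most the degree of $k$ in $G[\{v_j,\dots,n\}]$. The total is at least the degree sum of $G[\{v_{j+1},\dots,n\}]$, hence at least $(1-3\epsilon)\bar M_{v_j}$. So Lemma 8.1 applies. States whose hub is at or beyond the last index have total below $M_*$. □

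### 8.2. Accuracy of the Weights

*Proof of Theorem 1.2(b).* Write $q$ and $\pi$ for the laws of the edge list under the algorithm and under the ideal process. Let $\tilde q$ follow the algorithm until an epoch has a base that is not $K_1$-good, and follow the ideal process afterwards.

A step with relative error $O(\delta_M)$ has $\sum_k\pi_k^2/q_k=1+O(\delta_M^2)$. Each total occurs at most once, and steps with total at most $M_0$ are exact. Proposition 7.3 therefore gives
$$E_{\tilde q}(\pi/\tilde q)^2\le\prod_{M_0<M\le2m}(1+C\delta_M^2)=1+O((\log m)^{-2/3}).\tag{8.6}$$
Hence $d_{TV}(\tilde q,\pi)=O((\log m)^{-1/3})$.

The distance $d_{TV}(q,\tilde q)$ is at most the $\tilde q$-probability of meeting a bad base. By Corollary 8.3, this is at most $d_{TV}(\tilde q,\pi)+Ce^{-c\log^2M_0}$. Finally, (5.1) gives $E|W/N(d)-1|=2d_{TV}(q,\pi)$. □

### 8.3. Bounding the Variance

Rare runs that meet a bad base could still dominate the second moment. To handle them we use the theorem of [OpenAI 26b]: the number of perfect matchings of any simple graph can be estimated with relative error $\theta$ and failure probability $\beta$ in time polynomial in its size, $1/\theta$ and $\log(1/\beta)$. By the construction in [Tutte 54], $N(s)\prod r_i!$ is the number of perfect matchings of a graph of size polynomial in the total of $s$.

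*Proof of Theorem 1.3.* We may assume that $m$ is large. At the start of each epoch, compute one further iterate $\tilde y$ after $y$. Accept the base if

- (G1) and (G2) hold with constant $K_1$;
- the stored values of $y_{ik}$ are within a factor $2K_1^2$ of $b_i/\sqrt M$;
- all ratios of a stored value of $\tilde y$ to a stored value of $y$ with the same sender agree to within a factor $1+\epsilon_1$, for a small constant $\epsilon_1$.

This test takes time $\widetilde O(\sqrt M)$. Under the first two conditions, Lemma 6.2(c) shows that each row of $\mathcal By$ is constant up to a factor $1+O(\Delta/M)$. So every $K_1$-good base is accepted, by Lemma 7.2. Conversely, for an accepted base a scalar multiple of $y$ satisfies the hypothesis of Lemma 6.3(b). Such a base is therefore good with a larger constant, and Proposition 7.3 applies to it.

After the first rejection, proceed as follows at each step with total $M>M_0$. Put $\theta=1/(M^2\log m)$. Estimate all the $N(s\ominus vk)$ with relative error $\theta$ and overall failure probability at most $\theta^2/M$. Normalize the estimates, using the uniform distribution if this is impossible. Then mix with the uniform distribution on candidates, giving the latter weight $\theta$.

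Conditionally on the estimates, the step is unbiased. Moreover $E\sum_k\pi_k^2/q_k=1+O(\theta)$, since the sum is always at most $M/\theta$. Multiplying over the steps as in (8.6) proves the variance bound for every graphical $d$. The running time is polynomial.

Now let $d$ be $K$-tame. Up to the first rejection, the argument for (8.6) also bounds $E_\pi(q/\pi)^2$ by a constant. By Cauchy–Schwarz and Corollary 8.3, the first rejection occurs at total $M$ with probability at most $Ce^{-c\log^2M}$. The remaining steps then cost $(M\log m)^{O(1)}$. Summing over $M$ shows that their expected cost is $\widetilde O(1)$. □

## References

[Arman et al. 21] A. Arman, P. Gao, and N. Wormald. "Fast Uniform Generation of Random Graphs with Given Degree Sequences." *Random Structures Algorithms* 59 (2021).

[Barvinok and Hartigan 13] A. Barvinok and J. A. Hartigan. "The Number of Graphs and a Random Graph with a Given Degree Sequence." *Random Structures Algorithms* 42 (2013).

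[Bayati et al. 10] M. Bayati, J. H. Kim, and A. Saberi. "A Sequential Algorithm for Generating Random Graphs." *Algorithmica* 58 (2010), 860–910.

[Bezáková et al. 12] I. Bezáková, A. Sinclair, D. Štefankovič, and E. Vigoda. "Negative Examples for Sequential Importance Sampling of Binary Contingency Tables." *Algorithmica* 64 (2012).

[Blitzstein and Diaconis 11] J. Blitzstein and P. Diaconis. "A Sequential Importance Sampling Algorithm for Generating Random Graphs with Prescribed Degrees." *Internet Mathematics* 6:4 (2011), 489–522.

[Chen and Gu 23] Z. Chen and Y. Gu. "Fast Sampling of $b$-Matchings and $b$-Edge Covers." arXiv:2304.14289.

[Chen et al. 05] Y. Chen, P. Diaconis, S. Holmes, and J. S. Liu. "Sequential Monte Carlo Methods for Statistical Analysis of Tables." *J. Amer. Statist. Assoc.* 100 (2005), 109–120.

[Del Genio et al. 10] C. I. Del Genio, H. Kim, Z. Toroczkai, and K. E. Bassler. "Efficient and Exact Sampling of Simple Graphs with Given Arbitrary Degree Sequence." arXiv:1002.2975.

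[Erdős and Gallai 60] P. Erdős and T. Gallai. "Graphen mit Punkten vorgeschriebenen Grades." *Mat. Lapok* 11 (1960), 264–274.

[Gao and Greenhill 21] P. Gao and C. Greenhill. "Mixing Time of the Switch Markov Chain and Stable Degree Sequences." *Discrete Appl. Math.* 291 (2021).

[Glasserman and Lelo de Larrea 23] P. Glasserman and E. Lelo de Larrea. "Maximum Entropy Distributions with Applications to Graph Simulation." *Operations Research* 71 (2023).

[Greengard and Rokhlin 87] L. Greengard and V. Rokhlin. "A Fast Algorithm for Particle Simulations." *J. Comput. Phys.* 73 (1987).

[Jogdeo and Samuels 68] K. Jogdeo and S. M. Samuels. "Monotone Convergence of Binomial Probabilities and a Generalization of Ramanujan's Equation." *Ann. Math. Statist.* 39 (1968).

[Kim et al. 09] H. Kim, Z. Toroczkai, P. L. Erdős, I. Miklós, and L. A. Székely. "Degree-Based Graph Construction." arXiv:0905.4892.

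[Kryven et al. 26] I. Kryven, R. Versendaal, and M. de Vries. "Unified Framework for Asymptotically Uniform Iterative Construction of Generalised Random Graphs with Local Constraints." arXiv:2608.07239.

[Liebenau and Wormald 17] A. Liebenau and N. Wormald. "Asymptotic Enumeration of Graphs by Degree Sequence, and the Degree Sequence of a Random Graph." arXiv:1702.08373.

[Moseman 15] E. Moseman. "Improving the Computational Efficiency of the Blitzstein–Diaconis Algorithm for Generating Random Graphs of Prescribed Degree." NISTIR 8066, 2015.

[OpenAI 26a] OpenAI. "Polynomial Mixing of the Switch Chain for Every Graphical Degree Sequence." Preprint, github.com/openai/math, 2026.

[OpenAI 26b] OpenAI. "A Fully Polynomial Randomized Approximation Scheme for Perfect Matchings in General Graphs." Preprint, github.com/openai/math, 2026.

[Riordan and Wormald 27] O. Riordan and N. Wormald. "Linear Time Sampling of Regular Graphs via Reciprocal Rejection." arXiv:2612.44074.

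[Tutte 54] W. T. Tutte. "A Short Proof of the Factor Theorem for Finite Graphs." *Canad. J. Math.* 6 (1954).

[Yedidia et al. 05] J. S. Yedidia, W. T. Freeman, and Y. Weiss. "Constructing Free-Energy Approximations and Generalized Belief Propagation Algorithms." *IEEE Trans. Inform. Theory* 51 (2005).
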